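# Hexagonal Water-Filling: The Optimal Cache Hit Rate of Dense Poisson Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the best cache hit rate that a content placement can achieve in a dense Poisson cellular network. Base stations have intensity $\rho$, cover unit discs and store $K$ whole contents each. Requests are uniform in space and follow a single popularity distribution. We give an explicit water-filling formula, in which each content occupies a triangular lattice, and show that it bounds the hit rate of every deployment. A Poisson network attains the formula up to a relative error $O(\rho^{-3/4}\log^{3/2}\rho)$, uniformly in the catalogue, the popularities and the cache size. For Zipf popularities with a fixed exponent the error is $O(\rho^{-1}\log^3\rho)$. Our main result concerns regular popularities, meaning that no content is close to the caching threshold or very far above it. For these, the relative error is exactly of order $\rho^{-1}\log\log\rho$, and optimal placements are locally hexagonal. Finally, we show that the largest gain of optimal over independent placement tends, as $\rho\to\infty$, to an explicit factor close to $1.53$.

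## I. Introduction

Caching popular contents at base stations (BSs) relieves the backhaul of a cellular network. When cells overlap, a user can be served from several caches, so neighbouring BSs should store different contents. The value of this coordination depends on the geometry. In the standard model the BSs form a Poisson process and the cells are discs. For this model, a formula for the optimum is known within the class of *independent* placements [2].

Chattopadhyay, Błaszczyszyn and Keeler [1] went beyond independent placements on the algorithmic side. Their annealed Gibbs sampler converges to a placement of maximal hit rate in any finite network. They observed on small examples that it beats independent placement, and left open the size of the improvement in the Poisson Boolean model. Their convergence theorem does not say what the optimal hit rate is, or what an optimal placement looks like.

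We answer both questions for dense networks. The copies of each content should lie near a triangular lattice, and the lattice spacings are set by water-filling. The difficulty is that all these lattices must share one random set of BSs. The classical theory of random matchings suggests that this costs a fraction of order $(\log\rho)/\rho$ of the hit rate. *We prove that, for regular popularities, the true cost is of order $(\log\log\rho)/\rho$. Lattices of different orientations can absorb the fluctuations of the Poisson process by bending slightly, and no placement does better in order.*

### A. Related Work

The placement problem for overlapping cells was formulated in [3]. Algorithms for a given network include the Gibbs sampler [1], best-response dynamics [4] and the request-driven policy of [5]. For Poisson networks, [2] optimizes independent placement, and [6] improves on it with Matérn hard-core placements. The authors of [7] study the existence of optimal stationary markings, with caching as an example. These works do not identify the optimal value.

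Our upper bound applies L. Fejes Tóth's hexagon inequality [8], of which we prove a quantitative form. Related stability estimates appear in [9]. Our first-order limit parallels the result that the packing density governs the chromatic number of dense random geometric graphs [10]. We know of no earlier counterpart of the $\log\log$ law.

Ajtai, Komlós and Tusnády [11] showed that matching $N$ uniform points in the unit square to a grid needs a mean squared displacement of order $(\log N)/N$. We borrow their multiscale test function, the linearization by flux fields of [12], and an inequality of Peyre [13]. Our logarithmic deformation profile is the one familiar from Mermin–Wagner arguments [14]. Our converse uses geometric rigidity [15], which entered crystallization proofs in [16], and Dorronsoro's square function [17]. It also uses a scale-by-scale union bound of the kind applied to curves in random potentials in [18].

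### B. Organization and Our Contribution

- Section II defines the model.
- Section III gives the water-filling formula and proves that no deployment exceeds it (Theorem 1).
- Section IV shows that dense Poisson networks attain it, for all popularities (Theorem 2).
- Section V finds the exact order of the gap for regular popularities (Theorem 3), and describes the optimal placements in that case.
- Section VI computes the gain over independent placement.
- Section VII concludes. The longer proofs are in the appendices.

## II. System Model and Notation

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants never depend on $\rho$, $K$, $M$ or the popularities, except through a parameter that is explicitly fixed.

### A. Network Model

The BSs form a Poisson process $\Phi$ of intensity $\rho\ge1$ on the torus $\mathbb T=\mathbb R^2/T\mathbb Z^2$, with $T\geq4$. Each BS covers the unit disc around it. For a finite set $S\subset\mathbb T$, let $\operatorname{cov}(S)$ be the area within distance $1$ of $S$.

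### B. Content Request Process

There are $M\ge K$ contents of equal size, with popularities $\lambda_1\ge\dots\ge\lambda_M>0$ that sum to $1$. Requests are homogeneous in space and time, with unit total intensity.

### C. Content Caching at BSs

A placement is a family $B=(S_1,\dots,S_M)$, where $S_i\subset\Phi$ is the set of BSs that store content $i$. Each BS belongs to at most $K$ of these sets. The placement may depend on the whole of $\Phi$.

### D. Cache Hit Rate Maximization Problem

The hit rate per unit area, and its optimum, are
$$h(B)=T^{-2}\sum_i\lambda_i\operatorname{cov}(S_i),\qquad H_T=\mathbf E\max_Bh(B),\qquad H=\lim_{T\to\infty}H_T .$$
Up to normalization, $h$ is the objective of [1]. The limit exists, and
$$|H-H_T|\lesssim\rho(\lambda_1+\dots+\lambda_K)/T.\tag{1}$$
To see this, cut a torus of side $T'\ge T$ into squares of side $T$ and a remainder. Delete the BSs in the remainder and those within distance $1$ of a cut. Delete the same boundary layer on the torus of side $T$. The squares no longer interact, and each deletion costs at most $\pi(\lambda_1+\dots+\lambda_K)$ in unnormalized hit rate. Hence $|H_T-H_{T'}|\lesssim\rho(\lambda_1+\dots+\lambda_K)(1/T+T/T')$, which gives both claims.

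## III. The Hexagonal Water-Filling Bound

For $a\ge0$ define the concave function
$$f(a)=\min_{0\le\varphi\le\pi/6}\big\{\sqrt3\tan\varphi+(\pi-6\varphi)a\big\}.$$
Let $a(\varphi)=1/(2\sqrt3\cos^2\varphi)$, the density of the triangular lattice with spacing $2\cos\varphi$. Put $a_p=a(0)$ and $a_c=a(\pi/6)$. Then $f(a)=\pi a$ for $a\le a_p$, and $f(a)=1$ for $a\ge a_c$. At $a=a(\varphi)$ the minimum is attained at $\varphi$. In all cases $f(a)$ is the fraction of the plane covered by unit discs centred on a triangular lattice of density $a$. Define
$$H_{\rm hex}(\rho)=\max\Big\{\sum_i\lambda_if(a_i):\ a_i\ge0,\ \sum_ia_i\le K\rho\Big\}.$$

This concave program is solved by water-filling. There is a price $p\ge0$ such that:

- if $\pi\lambda_i<p$, then $a_i=0$;
- if $\pi\lambda_i\geq p$, put $\varphi_i=(\pi-p/\lambda_i)/6$; when the inequality is strict, $a_i=a(\varphi_i)$;
- if $\pi\lambda_i=p$, then $a_i\in[0,a_p]$, and we may take all but at most one of these $a_i$ at an endpoint.

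Also $\sum_ia_i=K\rho$ if $p>0$. We call content $i$ *stored* if $a_i>0$. With $\alpha_i=\sqrt3\tan\varphi_i$,
$$H_{\rm hex}=pK\rho+\sum_{i\text{ stored}}\lambda_i\alpha_i.\tag{2}$$
Since $a_c<1\le\rho$, we have $\lambda_1+\dots+\lambda_K\le H_{\rm hex}$. By (1), $|H-H_T|\lesssim H_{\rm hex}/\rho$ whenever $T\ge\rho^2$.

**Lemma 1.** *Let $\varphi\in(0,\pi/6)$ and let $S\subset\mathbb T$ be finite. There are defects $D(x)\ge0$, $x\in S$, with sum $D_\varphi(S)$, such that*
$$\operatorname{cov}(S)\le\sqrt3\tan\varphi\;T^2+(\pi-6\varphi)|S|-D_\varphi(S).\tag{3}$$
*For $\varphi$ in a compact subinterval there are constants $c_0,C>0$ with the following property. If $D(x)\le c_0$, then $x$ has exactly six Voronoi neighbours in $S$. They lie within $C\sqrt{D(x)}$ of the vertices of a regular hexagon with centre $x$ and radius $2\cos\varphi$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For any $N$ BSs on $\mathbb T$ and any placement, $h(B)\le H_{\rm hex}(N/T^2)$. For the Poisson network, $H\le H_{\rm hex}(\rho)$.*

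*Proof.* Minimizing (3) over $\varphi$ gives $\operatorname{cov}(S_i)\le T^2f(|S_i|/T^2)$, and $\sum_i|S_i|\le KN$. The second claim follows from Jensen's inequality, because $H_{\rm hex}$ is concave. ∎

## IV. Attaining the Bound in a Poisson Network

**Theorem 2.** *For all $\rho\ge2$, $K$, $M$ and popularities,*
$$0\le1-H/H_{\rm hex}\lesssim\rho^{-3/4}\log^{3/2}\rho .$$
*If $\lambda_i\propto i^{-\gamma}$ with $\gamma>0$ fixed, then $1-H/H_{\rm hex}\lesssim\rho^{-1}\log^3\rho$.*

*Proof.* See Appendix B. ∎

Both this proof and the next section use the following reduction. Let $\rho$ be large and $T\in[\rho^2,2\rho^2]$. If some $a_i$ lies in $(0,a_p)$, round it up to $a_p$.

Split the stored contents into $K$ groups, always adding the next content to the group of least total density. Each group has total density at most $\rho+1$. Pad it with dummy contents, of popularity $0$ and density $a_p$, until its total density is at least $\rho$. Give each group one slot in every BS. The groups can now be treated separately.

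Number the contents of a group $m=1,\dots,n$, so that $n\asymp\rho$. Give content $m$ the triangular lattice of density $a_m$, rotated by $\theta_m=2\pi m/n$. Write it as $A_m\mathbb Z^2$, with bonds $A_me$ for $e\in\{(1,0),(0,1),(1,-1)\}$. Round the entries of $TA_m^{-1}$ to integers. This changes $A_m$ by $O(1/T)$ and makes the lattice $T$-periodic.

The lattices have $N=(\rho+O(1))T^2$ points on $\mathbb T$ in total. It suffices to match these to $N$ independent uniform BSs. Indeed, $\Phi$ arises from such BSs by adding points or by deleting a uniformly chosen subset. Each BS is deleted with probability $O(1/\rho)$, which costs a fraction $O(1/\rho)$ of the hit rate. Within these constructions we write $\rho$ for $N/T^2$ and $a_m$ for the adjusted densities.

Write $\nabla_eU(z)=U(z+e)-U(z)$.

**Lemma 2.** *Let $S=\{\tau+A_mz+U(z)\}\subset\mathbb T$, where $U$ is periodic and $|U|\le1/4$. Then*
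$$\operatorname{cov}(S)\ge T^2\big(f(a_m)-C/T\big)-C\sum_{z,e}\min\big\{|\nabla_eU(z)|^{3/2},\ |\nabla_eU(z)|^2/\varphi_m\big\}.$$

*Proof.* Only discs joined by a bond can intersect. So $\operatorname{cov}(S)$ is at least $\pi|S|$ minus the sum of the lens areas over the bonds. A bond of length $2\cos\varphi$ has lens area $2\varphi-\sin2\varphi$. The ideal lattice therefore gives $T^2f(a_m)$, and the rounding changes this by $O(T)$.

The lens area at distance $d$ has derivative $-\sqrt{(4-d^2)_+}$. Expand it to first order around the ideal bond vector. The linear terms cancel, because $\sum_z\nabla_eU(z)=0$. The remainder for an increment $w$ is $O(\min\{|w|^{3/2},|w|^2/\varphi_m\})$. ∎

## V. The Exact Order of the Gap

**Assumption 1** (regular popularities). *For a fixed $\kappa\in(0,1/2)$, we have $p>0$, and every content satisfies*
$$\pi\lambda_i/p\le1-\kappa\qquad\text{or}\qquad1+\kappa\le\pi\lambda_i/p\le1/\kappa .$$

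For example, equal popularities satisfy this whenever $K\rho/M$ stays in a compact subset of $(a_p,a_c)$. Under Assumption 1, the $\varphi_i$ of the stored contents lie in a compact subset of $(0,\pi/6)$. Their popularities satisfy $\lambda_i\asymp p$, and $H_{\rm hex}\asymp pK\rho$.

**Theorem 3.** *There are $c,C,\rho_0>0$, depending only on $\kappa$, such that under Assumption 1, for all $\rho\ge\rho_0$ and all $K\ge1$,*
$$c\,\frac{\log\log\rho}{\rho}\ \le\ 1-\frac H{H_{\rm hex}}\ \le\ C\,\frac{\log\log\rho}{\rho}.$$

We prove the two inequalities in turn.

### A. Splitting the BSs into bent lattices

Moving one lattice point by $v$ strains its bonds by a total of order $|v|^2$. If the point drags the lattice along with a logarithmic profile of radius $L$, the total is only $|v|^2/\log L$. The dragged points disturb the density elsewhere, but these disturbances nearly cancel between lattices of different orientations. This lets us correct the density over order $\log L$ octaves of length for the usual price of one octave.

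Let $I$ be the largest integer with $\rho^{2^{-I}/4}\ge\log^{20}\rho$. Put $J=2I\asymp\log\log\rho$ and $s_j=\rho^{2^{-|j-I|}/4}$. Define the scales
$$\ell_j=1/s_j\ \ (0\le j\le I),\qquad\ell_j=s_j/\sqrt\rho\ \ (I\le j\le J),\qquad\ell_{J+1}=1/\sqrt\rho.$$
Put $q_j=\ell_j/\ell_{j+1}$ and $L_j=q_j^{1/20}$. The drag profile on $\mathbb Z^2$ is
$$k_j(y)=\big(1-\log(1+|y|)/\log L_j\big)_+ .$$

Fix a smooth radial probability density $\chi$ that is positive exactly on the open unit disc. Put $\chi_j=\ell_j^{-2}\chi(\cdot/\ell_j)$ and $P_j=\chi_j*\dots*\chi_{J+1}$. For $|\xi|\le\ell_j$ define
$$g_j(x)=\frac{x}{2\pi|x|^2}\int_{|y|\le|x|}(P_{j+1}-P_j),\qquad w_j^0(x,\xi)=g_j(x-\xi)-\xi\int_0^1P_j(x-t\xi)\,dt .$$
Let $w_j=w_j^0-\mathbf E_\xi w_j^0$, where $\xi$ has density $\chi_j$. Since $\chi_j*P_{j+1}=P_j$, the subtracted mean is divergence-free. Hence
$$\operatorname{div}_xw_j(x,\xi)=P_{j+1}(x-\xi)-P_j(x),\qquad\mathbf E_\xi w_j(x,\xi)=0.\tag{4}$$

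> **Algorithm 1.**
>
> *Start.* Draw $N$ independent uniform BS positions, with counting measure $\nu$. Shift the lattices by independent uniform vectors. Put $V=\nabla\Delta^{-1}P_0*(\rho-\nu)$, and move each lattice point $y$ by $V(y)/\rho$.
>
> *Stages $j=0,\dots,J-1$.* Call each lattice and each BS a *source*.
>
> 1. Draw an independent $\xi_s$ with density $\chi_j$ for each source $s$. Put $W_s(x)=\pm\sum_{y\in s}w_j(x-y,\xi_s)$, with sign $+$ for lattices and $-$ for BSs. Put $V=\sum_sW_s$.
> 2. Translate each source $s$ by $\xi_s$. Let $Y_m(z)$ be the new position of point $z$ of lattice $m$.
> 3. Move $Y_m(z)$ by $u_m(z)=\rho^{-1}\sum_yk_j(y)\,(V-W_m)(Y_m(z+y))$.
>
> *End.* Perform steps 1 and 2 with $j=J$. Match the lattice points to the BSs with least total squared distance.

**Remark 1.** Algorithm 1 is a coupling, not an on-line rule. Moving the BSs is a device for revealing their positions gradually. Their final positions are independent and uniform, and they form the actual network.

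Let $U_m$ be the displacement accumulated in the start step and in step 3. Let $v_m$ be the displacement in the final matching.

**Proposition 1.** *For large $\rho$ there is an event $\mathcal G$ of probability at least $1-1/\rho$ on which $|U_m|\le1/8$ for all $m$, and*
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_{m,z}\Big(|v_m(z)|^2+\sum_e|\nabla_eU_m(z)|^2\Big)\Big]\lesssim T^2\log\log\rho .$$

*Proof.* See Appendix C. ∎

*Proof of the upper bound in Theorem 3.* On $\mathcal G$, apply Lemma 2 with the displacement $U_m+v_m\mathbf 1\{|v_m|\le1/8\}$. Then discard the points with $|v_m|>1/8$, each of which costs at most $\pi\le64\pi|v_m|^2$. Since $\lambda_i\lesssim p$, the $K$ groups together lose $O(pK\log\log\rho)$ in hit rate. The complement of $\mathcal G$ and the reduction of Section IV cost $O(H_{\rm hex}/\rho)$. Finally, $pK\asymp H_{\rm hex}/\rho$. ∎

### B. No placement does better

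We perturb the price of a slot according to the local surplus of BSs. The next proposition says that no set of copies can profit much from this perturbation without paying in defects. Write $\zeta(S)=\sum_{x\in S}\zeta(x)$.

**Proposition 2.** *Fix a compact interval of values of $\varphi$ in $(0,\pi/6)$. There are $c,C>0$ such that the following holds for every $\varepsilon\in(0,1]$ and $\rho\ge\rho_0(\varepsilon)$. For some $T\in[\rho^2,2\rho^2]$ there is a random function $\zeta$ on $\mathbb T$, defined jointly with $\Phi$, such that*
$$|\zeta|\le Z:=2\rho^{-19/20},\qquad\mathbf E\,\zeta(\Phi)\ge c\,\varepsilon T^2\log\log\rho .$$
*Moreover, with probability at least $1-1/\rho$, for all finite $S\subset\mathbb T$ and all $\varphi$ in the interval,*
$$\zeta(S)\le D_\varphi(S)/\pi+CT^2(1+\varepsilon^2\log\log\rho)/\rho.\tag{5}$$

*Proof.* See Appendix D. ∎

*Proof of the lower bound in Theorem 3.* Lemma 1 and Assumption 1 give
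$$\lambda_i\operatorname{cov}(S_i)\le\begin{cases}\lambda_i\alpha_iT^2+p|S_i|-pD_{\varphi_i}(S_i)/\pi,&i\text{ stored},\\ (1-\kappa)\,p|S_i|,&\text{otherwise}.\end{cases}\tag{6}$$
For large $\rho$ we have $Z\le\kappa$. Also $\sum_i(|S_i|-\zeta(S_i))\le K(|\Phi|-\zeta(\Phi))$, because $1-\zeta\ge0$. There are $O(K\rho)$ stored contents. So when (5) holds, every placement satisfies
$$T^2h(B)\le T^2\sum_{i\text{ stored}}\lambda_i\alpha_i+pK\big(|\Phi|-\zeta(\Phi)\big)+CpKT^2(1+\varepsilon^2\log\log\rho).$$
When (5) fails, the same bound holds with last term $pKZ|\Phi|$. By Cauchy–Schwarz, this adds $O(pKT^2)$ to the expectation. Using (2),
$$H_T\le H_{\rm hex}-pK\big[(c\varepsilon-C\varepsilon^2)\log\log\rho-C\big].$$
Fix a small $\varepsilon$, and use (1) and $pK\asymp H_{\rm hex}/\rho$. ∎

### C. The shape of optimal placements

**Corollary 1.** *Let Assumption 1 hold, and let $\rho\ge\rho_0$, $T\ge\rho^2$ and $\delta\in(0,1)$. In an optimal placement, call a copy of content $i$ hexagonal if $i$ is stored and the Voronoi neighbours of the copy in $S_i$ lie within $\delta$ of the vertices of a regular hexagon of radius $2\cos\varphi_i$ centred at it. The expected number of other copies is at most a fraction $C\delta^{-2}(\log\log\rho)/\rho$ of $K\rho T^2$.*

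*Proof.* Summing (6), and using (1), (2) and Theorem 3, gives
$$\mathbf E\Big[\sum_{i\text{ stored}}D_{\varphi_i}(S_i)+\sum_{i\text{ not stored}}|S_i|\Big]\lesssim\frac{T^2(H_{\rm hex}-H_T)}p\lesssim KT^2\log\log\rho.$$
By Lemma 1, a non-hexagonal copy of a stored content has defect at least $c\delta^2$. ∎

**Remark 2.** The annealed sampler of [1] converges to maximizers of $h$, so Corollary 1 describes its limit. We have not optimized any constants, and the value of $\rho_0$ given by our proof is very large.

## VI. Performance Improvement over Independent Placement

The best independent placement [2] has hit rate
$$H_{\rm ind}=\max\Big\{\sum_i\lambda_i(1-e^{-\pi a_i}):\ 0\le a_i\le\rho,\ \sum_ia_i\le K\rho\Big\}.$$
Let $G=\max_{a>0}f(a)/(1-e^{-\pi a})$. Numerically, $G\approx1.53$, attained at $a^*\approx0.302$.

**Corollary 2.** *For all $\rho\ge1$, $K$, $M$ and popularities, $H\le G\,H_{\rm ind}$. The supremum of $H/H_{\rm ind}$ over $K$, $M$ and the popularities tends to $G$ as $\rho\to\infty$.*

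*Proof.* The water-filling densities are feasible for $H_{\rm ind}$, so $H\le H_{\rm hex}\le GH_{\rm ind}$. For the second claim, take equal popularities with $K\rho/M\to a^*$ and apply Theorem 2. ∎

For equal popularities and $K\rho/M\to a$, the two limits take the following values.

| $\pi a$ | 0.5 | 0.907 | 0.95 | 1 | 1.209 | 2 |
|---|---|---|---|---|---|---|
| independent, $1-e^{-\pi a}$ | 0.393 | 0.596 | 0.613 | 0.632 | 0.702 | 0.865 |
| optimal, $f(a)$ | 0.500 | 0.907 | 0.938 | 0.963 | 1.000 | 1.000 |

It is noted in [1] that independent and optimal placement become equivalent under heavy overlap. That holds for a fixed catalogue. When the catalogue grows in proportion to the storage that a user can reach, the gap can persist, as the table shows.

## VII. Conclusion

We have identified the optimal cache hit rate of dense Poisson networks with disc cells and spatially uniform requests. For regular popularities, random deployment loses a fraction of exact order $(\log\log\rho)/\rho$ against the hexagonal bound.

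Several questions remain. (i) We do not know whether the gap has a limiting constant. (ii) Zipf popularities usually have contents near the threshold, and for them we have only the upper bound of Theorem 2. (iii) We have not estimated how long a distributed sampler needs to form the lattices. (iv) Coverage models with interference are not treated.

## Appendix A: Proof of Lemma 1

Put $\alpha=\sqrt3\tan\varphi\in(0,1)$, and let $\mathcal C$ be the unit disc. For a triangle $\Delta$ with apex $0$, let $F(\Delta)=|\Delta\cap\mathcal C|-\alpha|\Delta|$.

**One triangle.** Fix the apex angle $\theta\in(0,\pi)$. Small triangles have $F>0$. If $F\ge c>0$, then the area is at most $\pi/\alpha$, and both sides at the apex have length at least $c/2$. Hence $F$ has a maximizer.

At a maximizer, translating and rotating the base line gives
$$\int_{\rm base}(\mathbf 1_{\mathcal C}-\alpha)\,ds=\int_{\rm base}(\mathbf 1_{\mathcal C}-\alpha)\,s\,ds=0,$$
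where $s$ is arc length. So $\mathcal C$ cuts from the base a segment of relative length $\alpha$, with the same midpoint as the base. This segment is a full chord, so the triangle is isosceles. Its height is $\cos\psi$, where $\tan\psi=\alpha\tan(\theta/2)$. The maximizer is therefore unique.

For nearby triangles, let $\cos\psi$ be the height and $t$ the angle between the altitude and the bisector. Then
$$F=\tfrac\theta2-\psi+\sin\psi\cos\psi-\tfrac\alpha2\cos^2\psi\,\big[\tan(\tfrac\theta2+t)+\tan(\tfrac\theta2-t)\big].$$
At the maximizer, the Hessian in $(\psi,t)$ is diagonal, with $\partial_\psi^2F=-2\tan\psi<0$ and $\partial_t^2F<0$. The maximal value is
$$F^*(\theta)=\theta/2-\arctan(\alpha\tan(\theta/2)).$$
Its derivative is $\frac12-\frac\alpha2\big[1-(1-\alpha^2)\sin^2(\theta/2)\big]^{-1}$, so $(F^*)''<0$ on $(0,\pi)$. Also $F^*(0)=0$ and $F^*(\pi/3)=\pi/6-\varphi$.

**Summation.** Let $b+b'\theta$ be the tangent to $F^*$ at $\pi/3$. By concavity, $b\ge0$. Extend $S$ periodically; we may assume it is non-empty. Cut the Voronoi cell of $x$ into $n_x$ triangles $\Delta$ with apex $x$, one for each edge. Put
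$$D(x)=\sum_\Delta\big(b+b'\theta_\Delta-F(\Delta)\big).$$
Each term is non-negative. Since the apex angles sum to $2\pi$,
$$\sum_\Delta F(\Delta)=\pi-6\varphi+b(n_x-6)-D(x).$$
Summed over $x$, the left side is $\operatorname{cov}(S)-\alpha T^2$. Euler's formula on the torus gives $\sum_x(n_x-6)\le0$. This proves (3).

**Stability.** Suppose $D(x)$ is small. Strict concavity gives $\theta_\Delta=\pi/3+O(\sqrt{D(x)})$ for each triangle, so $n_x=6$. By uniqueness and compactness, each triangle is close to the maximizer for its angle. The Hessian bounds the distance by $O(\sqrt{D(x)})$.

So the six altitudes have length $\cos\varphi$ and meet at angles $\pi/3$, up to errors of this order. The Voronoi neighbours are the reflections of $x$ in the edges. All bounds are uniform for $\varphi$ in a compact interval. ∎

## Appendix B: Proof of Theorem 2

We use two standard facts here and in Appendix C.

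First, Bernstein's inequality will be applied uniformly in $x\in\mathbb T$. This is allowed because $T$ and all Lipschitz constants are polynomial in $\rho$, so a net of polynomial size suffices. "With high probability" means with probability at least $1-\rho^{-3}$.

Second, let $P$ be one of our mollifiers, at a scale $\ell\le1$. On $\mathbb T$, or on $\mathbb R^2/A_m\mathbb Z^2$, the field $\Gamma=\nabla\Delta^{-1}(P-\text{mean})$ satisfies the Green function bounds
$$|\Gamma(x)|\lesssim(|x|+\ell)^{-1},\qquad|\nabla\Gamma(x)|\lesssim(|x|+\ell)^{-2}.\tag{7}$$

Shift the lattices of a group by independent uniform vectors. Let $\mu$ and $\nu$ be the counting measures of the lattice points and of the $N$ BSs. Let $P=\ell^{-2}\chi(\cdot/\ell)$, with $\ell=C_1\sqrt{(\log\rho)/\rho}$ and $C_1$ large. With high probability, $P*\mu\ge\rho/2$ and $P*\nu\ge\rho/2$ everywhere.

The field $V=\nabla\Delta^{-1}P*(\mu-\nu)$ is a sum of independent centred terms, one for each lattice and each BS. By (7), each term is $O(1/\ell)$, and the total variance is $O(\rho\log\rho)$. So $\sup|V|\lesssim\sqrt\rho\log\rho$ with high probability.

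The velocity field $V/((1-t)P*\mu+tP*\nu)$, $0\le t\le1$, transports $P*\mu$ to $P*\nu$. Thus $\mu$ and $\nu$ have a coupling that moves no mass further than $\eta=C(\log\rho)/\sqrt\rho$. Birkhoff's theorem turns this coupling into a bijection.

By Lemma 2, content $i$ loses a fraction $O(\min\{\eta^{3/2},\eta^2/\varphi_i\}+1/\rho)$ of $f(a_i)$. With Theorem 1, this proves the first claim.

Now let the popularities be Zipf. If $p=0$, then every $\varphi_i=\pi/6$ and the loss is $O(\eta^2)$. If $p>0$, the number $m$ of stored contents is at least $\rho$. For $i\le m$,
$$\varphi_i\ge\tfrac\pi6\big(1-(i/m)^\gamma\big)\gtrsim(m-i)/m.$$
Therefore
$$\sum_{i\le m}\lambda_i\min\{\eta^{3/2},\eta^2/\varphi_i\}\lesssim\eta^2\Big(\sum_{i\le m/2}\lambda_i+\lambda_{\lceil m/2\rceil}\,m\log\rho\Big)\lesssim\eta^2\log\rho\;H_{\rm hex}.\qquad∎$$

## Appendix C: Proof of Proposition 1

Put $\mathcal L=\log\rho$ and $t_j=\min\{\rho^{1/4},\ell_j\sqrt\rho\}$. For $j<J$ we have $q_j=\min\{s_j,s_{j+1}\}$, and hence
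$$\mathcal L^{20}\le q_j\le t_{j+1}\le t_j\le\rho^{1/4},\qquad\ell_j\le1/q_j,\qquad t_{j+1}\le\ell_{j+1}\sqrt\rho .$$
Also $\log(1/\ell_0)\asymp\log q_J\asymp\log\log\rho$.

In Steps 1–5 we fix a stage $j<J$. We write $\ell,\ell',q,L,k,w,P$ for $\ell_j,\ell_{j+1},q_j,L_j,k_j,w_j,P_{j+1}$. Expectations are conditional on the past.

**Step 1: the kernel.** The density $P_j$ is supported in the disc of radius $2\ell$. It is $O(\ell^{-2})$, and its gradient is $O(\ell^{-3})$. The same holds for $P$ with $\ell'$ in place of $\ell$. So $g_j$ vanishes outside the disc of radius $2\ell$ and obeys (7) at scale $\ell'$.

The remaining terms of $w$ are $O(1/\ell)$, with gradients $O(1/\ell^2)$. Therefore $w(x,\xi)=0$ for $|x|>3\ell$, and
$$|w|\lesssim(|x-\xi|+\ell')^{-1},\qquad|w-P*w|\lesssim\ell'(|x-\xi|+\ell')^{-2}.$$
Integrating against $\chi_j$, for every $x$,
$$\mathbf E|w(x,\xi)|^2\lesssim\ell^{-2}\log q,\qquad\mathbf E|(w-P*w)(x,\xi)|^2\lesssim\ell^{-2}.\tag{8}$$
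These bounds also hold for $j=J$.

**Step 2: good states.** Let $\mu_m$ be the counting measure of lattice $m$, and $\mu=\sum_m\mu_m$. For a cyclic interval $\mathcal A$ of indices, put $\mu_{\mathcal A}=\sum_{m\in\mathcal A}\mu_m$ and $a_{\mathcal A}=\sum_{m\in\mathcal A}a_m$. The state before stage $j$ is *good* if the following hold everywhere:

- (G1) $|U_m|\le(j+1)\rho^{-2/5}$ for all $m$;
- (G2) $|\chi_j*\mu_{\mathcal A}-a_{\mathcal A}|\le(j+1)t_j^{-1/3}a_{\mathcal A}$ whenever $a_{\mathcal A}\ge\rho/t_j$;
- (G3) $\rho/2\le\chi_j*\nu\le2\rho$.

Note that $(j+1)t_j^{-1/3}\le q^{-1/4}$. In a good state, a disc of radius $O(\ell)$ meets $O(\rho\ell^2)$ sources, each in at most one point. Of these, $O(\rho\ell^2/q)$ are lattices whose angle $\theta_m$ lies in a given arc of length $O(1/q)$. By (8),
$$\sum_s\mathbf E|W_s(x)|^2\lesssim\rho\log q,\qquad\mathbf E|(V-P*V)(x)|^2\lesssim\rho,\qquad|W_s|\lesssim1/\ell'\le\sqrt\rho/q.\tag{9}$$

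If $6\ell<|x-x'|\lesssim L$, then also
$$\sum_s\big|\mathbf E\,W_s(x)\cdot W_s(x')\big|\lesssim\rho\log q\cdot L^2/q.\tag{10}$$
Indeed, a source contributes only if it has two distinct points, within $3\ell$ of $x$ and of $x'$ respectively. It is then a lattice $m$. By (G1), $x-x'=A_my+O(1/q)$ for some $y\ne0$ with $|y|\lesssim L$. This confines $\theta_m$ to $O(L^2)$ arcs of length $O(1/q)$. So $O(L^2\rho\ell^2/q)$ sources contribute, and (8) gives (10).

**Step 3: goodness propagates.** Primes on measures refer to the positions just after the translations. Bernstein's inequality gives the following with high probability.

- By (9), $\sup|V|\lesssim\sqrt\rho\,\mathcal L$. Hence $\sup|u_m|\lesssim L^2\mathcal L/\sqrt\rho$.
- Suppose $a_{\mathcal A}\ge\rho/t_{j+1}$. Then $\chi_{j+1}*\mu'_{\mathcal A}$ is within relative error $O(\sqrt{\mathcal L/t_{j+1}})$ of its mean $\chi_{j+1}*\chi_j*\mu_{\mathcal A}$. Here the summands are $O(\ell'^{-2})$, and $a_{\mathcal A}\ell'^2\ge t_{j+1}$.

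The drag changes $\chi_{j+1}*\mu'_{\mathcal A}$ by a relative amount $O(\sup|u_m|/\ell')=O(L^2\mathcal L/t_{j+1})$. The two new relative errors sum to at most $t_{j+1}^{-1/3}$. So (G1) and (G2) hold at $j+1$.

The BSs are independent and uniform at every stage, so (G3) holds with high unconditional probability. We say that the stage *succeeds* if all these events occur.

**Step 4: strain.** Given $\xi_m$, the field $V-W_m$ is a sum of independent centred fields. Hence $\mathbf Eu_m(z)=0$. Distinct points of lattice $m$ are more than $6\ell$ apart, and $\sum_y|\nabla_ek(y)|^2\lesssim1/\log L$. Use (9) for the diagonal terms and (10) for the others:
$$\mathbf E|\nabla_eu_m(z)|^2\lesssim\frac{\log q}\rho\Big(\frac1{\log L}+\frac{L^6}q\Big)\lesssim\frac1\rho.\tag{11}$$

**Step 5: the residual flux.** By (4), the translations change $P_j*(\mu-\nu)$ into $P*(\mu'-\nu')$ by adding $\operatorname{div}V$. The drag then adds $-\operatorname{div}F$, where
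$$F(x)=\sum_{m,z}u_m(z)\int_0^1P\big(x-Y_m(z)-tu_m(z)\big)\,dt .$$
We claim that, for each $x$,
$$\big\|\mathbf 1_{\rm success}\,(P*V-F)(x)\big\|_{L^2}\lesssim\sqrt\rho\;q^{-1/4}\mathcal L\le\sqrt\rho\;\mathcal L^{-4}.\tag{12}$$
Define
$$N_y(x)=\rho^{-1}\sum_{m,z}P(x-Y_m(z))\,(V-W_m)(Y_m(z+y)).$$
The claim follows from the next three estimates.

*(i) Linearization.* Setting $t=0$ in the integrand of $F$ gives $\sum_yk(y)N_y$. On success, a disc of radius $O(\ell')$ holds $O(\rho\ell'^2)$ lattice points. So the error is at most
$$C\sup|u_m|^2\rho/\ell'\lesssim\sqrt\rho\,L^4\mathcal L^2/q.$$

*(ii) The term $y=0$.* The mean of $\mu'_m$ is $\bar\mu_m=\chi_j*\mu_m$. Replace $\mu'_m$ by $\bar\mu_m$ in
$$N_0(x)=\rho^{-1}\sum_m\int P(x-x')(V-W_m)(x')\,\mu'_m(dx').$$
By (G2) and (9), the result differs from $P*V(x)$ by $O(q^{-1/4}\sup|V|+\sqrt\rho/q)$.

The error of this replacement is $\rho^{-1}\sum_m\sum_{s\ne m}Z_{m,s}$, where
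$$Z_{m,s}=\int P(x-x')W_s(x')\,(\mu'_m-\bar\mu_m)(dx').$$
Each $Z_{m,s}$ depends only on $\xi_m$ and $\xi_s$, and is centred in each of them. So terms with different sets $\{m,s\}$ are orthogonal. At most one point of lattice $m$ contributes, so
$$\mathbf E|Z_{m,s}|^2\le\int P(x-x')^2\,\mathbf E|W_s(x')|^2\,\bar\mu_m(x')\,dx'.$$
By (9), the second moment of the error is $O(\ell'^{-2}\log q)=O(\rho q^{-2}\log q)$.

*(iii) The terms $0<|y|<L$.* Only lattices with a point $z_m$ within $3\ell$ of $x$ before translation contribute. Put $\beta_m=P(x-Y_m(z_m))$ and $x_m=Y_m(z_m+y)$. The $\beta_m$ are independent and $O(\ell'^{-2})$. Their means sum to $O(\rho)$ over all $m$, and to $O(\rho/q)$ over any arc of length $O(1/q)$.

Expand $\rho^2\mathbf E|N_y(x)|^2$ as a sum over pairs $(m,m')$. By (9), the diagonal contributes $O(\ell'^{-2}\rho^2\log q)$. For $m\ne m'$, condition on $\xi_m$ and $\xi_{m'}$. The conditional expectation of the term is $\beta_m\beta_{m'}$ times
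$$W_{m'}(x_m)\cdot W_m(x_{m'})+\sum_{s\ne m,m'}\mathbf E\,W_s(x_m)\cdot W_s(x_{m'}).$$
The first term is $O(\rho/q^2)$. The sum is always $O(\rho\log q)$, and it obeys (10) unless $|x_m-x_{m'}|\le6\ell$.

Now $x_m=x+A_my+O(1/q)$ with $y\ne0$. So the exception requires $\theta_m-\theta_{m'}=O(1/q)$ modulo $2\pi$. Such pairs have total weight $\sum\mathbf E\beta_m\,\mathbf E\beta_{m'}\lesssim\rho^2/q$.

Altogether, $\mathbf E|N_y(x)|^2\lesssim\rho L^2q^{-1}\log q$. Summing over the $O(L^2)$ values of $y$ gives
$$\Big\|\sum_{y\ne0}k(y)N_y(x)\Big\|_{L^2}\lesssim\sqrt\rho\,L^3\sqrt{(\log q)/q}\lesssim\sqrt\rho\,q^{-1/4}.$$
This proves (12).

**Step 6: the start step.** Let $\mu^\circ$ count the uniformly shifted rigid lattices. Put $V^\circ=\nabla\Delta^{-1}P_0*(\mu^\circ-\rho)$, and let $V$ be the field of the start step. After that step,
$$P_0*(\mu-\nu)=\operatorname{div}R_0,\qquad R_0=V^\circ+V-F.$$
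Here $F$ is as in Step 5, with kernel $P_0$ and displacement $u=V/\rho$. By independence and (7), for $|d|\lesssim1$,
$$\mathbf E|V^\circ(x)|^2+\mathbf E|V(x+d)-V(x)|^2\lesssim\rho\log(1/\ell_0),\qquad\mathbf E|(V-P_0*V)(x)|^2\lesssim\rho .$$
The shifts are independent of $V$, so $\mathbf E|\nabla_eU_m(z)|^2\lesssim(\log\log\rho)/\rho$ after this step.

With high probability, $\sup|V|\lesssim\sqrt\rho\,\mathcal L$ and the state before stage $0$ is good. This follows as in Step 3, since the mean of $\mu^\circ_{\mathcal A}$ is exactly $a_{\mathcal A}$. Call this event $\mathcal G_0$.

On $\mathcal G_0$, linearizing $F$ costs $O(\mathcal L^2/\ell_0)$. Given the BSs, the linearized field has mean $P_0*V$. Its variance is $O(\sup|V|^2/(\rho\ell_0^2))$, which is $O(\mathcal L^2/\ell_0^2)$ under the bound on $\sup|V|$. Both errors are polylogarithmic in $\rho$. Therefore
$$\mathbf E\,\mathbf 1_{\mathcal G_0}|R_0(x)|^2\lesssim\rho\log\log\rho.$$

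**Step 7: conclusion.** Let $\mathcal G_j$ be the event that $\mathcal G_0$ holds and all stages before $j$ succeed. Put $\mathcal G=\mathcal G_J$. Then $\mathbf P(\mathcal G)\ge1-1/\rho$, and (G1) gives $|U_m|\le1/8$ on $\mathcal G$.

Mark the objects of stage $j$ with a superscript. The increments $\mathbf 1_{\mathcal G_j}\nabla_eu_m^{(j)}(z)$ are martingale differences. By (11) and Step 6,
$$\mathbf E\,\mathbf 1_{\mathcal G}|\nabla_eU_m(z)|^2\lesssim(\log\log\rho)/\rho.$$
Summing over the $N=\rho T^2$ points gives the bound on the strain.

On $\mathcal G$, after stage $J-1$ we have $P_J*(\mu-\nu)=\operatorname{div}R$, where
$$R=R_0+\sum_{j<J}\mathbf 1_{\mathcal G_j}\big(V^{(j)}-P_{j+1}*V^{(j)}\big)+\sum_{j<J}\mathbf 1_{\mathcal G_{j+1}}\big(P_{j+1}*V^{(j)}-F^{(j)}\big).$$
The first sum consists of martingale differences, each with second moment $O(\rho)$ by (9). The second sum is controlled by (12). Hence $\mathbf E\,\mathbf 1_{\mathcal G}|R(x)|^2\lesssim\rho\log\log\rho$.

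Put $\bar\nu=P_J*\nu$, which is at least $\rho/2$ by (G3). After the last translations,
$$\chi_{J+1}*\mu'-\bar\nu=\operatorname{div}\Big(R+\sum_{\rm lattices}W_s\Big),\qquad\chi_{J+1}*\nu'-\bar\nu=-\operatorname{div}\sum_{\rm BSs}W_s .$$
By (8), both sums have second moment $O(\rho\log q_J)$ at every point.

Let $\mathcal W_2$ be the quadratic Wasserstein distance. Peyre's inequality [13, Theorem 1] states that $\mathcal W_2(\bar\nu,\sigma)\le2\|\sigma-\bar\nu\|_{\dot H^{-1}(\bar\nu)}$ for positive measures on a connected Riemannian manifold. In particular, $\mathcal W_2^2(\bar\nu,\sigma)\le4\int|R'|^2/\bar\nu$ whenever $\sigma-\bar\nu=\operatorname{div}R'$.

Convolution with $\chi_{J+1}$ moves mass by at most $\rho^{-1/2}$. The triangle inequality now gives
$$\mathbf E\,\mathbf 1_{\mathcal G}\,\mathcal W_2^2(\mu',\nu')\lesssim T^2\log\log\rho.$$
By Birkhoff's theorem, $\mathcal W_2^2(\mu',\nu')=\sum_{m,z}|v_m(z)|^2$. ∎

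## Appendix D: Proof of Proposition 2

**Step 1: the price perturbation.** Put $r=\rho^{-1/2}$, $k_1=\lfloor\frac1{20}\log_2\rho\rfloor$ and $k_0=\lceil\sqrt{k_1}\rceil$. Choose $T\in[\rho^2,2\rho^2]$ to be a multiple of $2^{k_1}r$. For $k_0\le k\le k_1$, let $\mathcal Q_k$ be nested partitions of $\mathbb T$ into squares of side $2^kr$.

For $Q\in\mathcal Q_k$, let $g_Q$ be the function $\sin(2\pi x_1)\sin(\pi x_2)$, rescaled from the unit square to $Q$ and extended by zero. Let $\sigma_Q=1$ if the left half of $Q$ holds more BSs than the right half, and $\sigma_Q=-1$ if it holds fewer. Break ties with a fair coin.

Condition on the counts in $\mathcal Q_k$ and on the coins of the higher levels. The signs at higher levels are then determined, while those at level $k$ are independent and symmetric. So all the $\sigma_Q$ are independent fair signs. Define
$$\zeta=\varepsilon r\sum_{k=k_0}^{k_1}\frac{2^kr}k\sum_{Q\in\mathcal Q_k}\sigma_Qg_Q .$$
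Then $|\zeta|\le Z$, and $\zeta$ has Lipschitz constant $O(\varepsilon r\log\log\rho)$.

A square of $\mathcal Q_k$ holds $4^k$ BSs on average, so $\mathbf E\,\sigma_Qg_Q(\Phi)\gtrsim2^k$. Thus
$$\mathbf E\,\zeta(\Phi)\gtrsim\varepsilon T^2\sum_{k=k_0}^{k_1}\frac1k\gtrsim\varepsilon T^2\log\log\rho.$$
Finally, $\zeta(x)-\zeta(x')$ is a linear combination of the signs. The sum of its squared coefficients is at most
$$C\varepsilon^2r^2\sum_{k=k_0}^{k_1}k^{-2}\min\{|x-x'|,2^kr\}^2.\tag{13}$$

**Step 2: localization.** Partition $\mathbb T$ into squares $\Omega$ of side $L\asymp\rho^{1/10}$. Let $\Omega^+$ be the concentric square of side $40L$, and put $\mathcal E=\sum_{x\in S\cap\Omega^+}D(x)$. The squares $\Omega^+$ have bounded overlap. So it suffices to prove, for a small absolute constant $c_1$ and all $S$, $\varphi$ and $\Omega$, that
$$\zeta(S\cap\Omega)\le c_1\mathcal E+CL^2r^2(1+\varepsilon^2\log\log\rho).\tag{14}$$

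Decrease $c_0$ in Lemma 1 so that a point with $D(x)\le c_0$ has no other point of $S$ within distance $3/2$. Then $|S\cap\Omega|\lesssim L^2+\mathcal E$. Since $|\zeta|\le Z$, (14) holds unless $\mathcal E\lesssim ZL^2\lesssim\rho^{-3/4}$. Assume this from now on, and assume that $S\cap\Omega$ contains a point $x_0$.

**Step 3: lattice coordinates.** Every point of $S\cap\Omega^+$ now has a hexagon of neighbours that is regular up to $\eta=C\rho^{-3/8}$. Adjacent points share a bond, so the orientations of their hexagons agree up to $O(\eta)$, modulo $\pi/3$.

Fit a rigid triangular lattice of spacing $2\cos\varphi$ to the hexagon at $x_0$. Take a lattice rhombus centred at $x_0$, with $n=2^m\in[4L,8L)$ bonds per side. It contains $\Omega$ and lies inside $\Omega^+$.

Following a lattice path of length $O(L)$ through neighbours in $S$, we reach a point of $S$ within $O(L^2\eta)=o(1)$ of the corresponding lattice point. By separation, the point reached does not depend on the path. This defines $y(z)\in S$ for $z\in\{0,\dots,n\}^2$, with adjacent lattice points mapped to Voronoi neighbours. Every point of $S\cap\Omega$ is within $1.2$ of some $y(z)$, and so equals it.

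Extend $y$ affinely over the lattice triangles. View it as a map on the rigid rhombus. On each triangle, the squared distance of its gradient from $SO(2)$ is at most a constant times the defect of a vertex.

The rigidity theorem [15, Theorem 3.1] states that, on a bounded connected Lipschitz domain, every $H^1$ map $v$ has a rotation $R$ with
$$\|\nabla v-R\|_{L^2}\le C\|\operatorname{dist}(\nabla v,SO(2))\|_{L^2}.$$
The constant is invariant under dilation of the domain. Returning to the coordinates $z$, we obtain an affine map $A$ with $\int_{[0,n]^2}|\nabla(y-A)|^2\lesssim\mathcal E$.

**Step 4: affine approximations.** A *block* $b$ of level $j\in\{0,\dots,m\}$ is a half-open dyadic square of side $2^j$ in $[0,n)^2$. Let $A_b$ be the best affine approximation of $y$ in $L^2(b)$. Then
$$\sum_j\sum_{b\text{ of level }j}4^{-j}\int_b|y-A_b|^2\lesssim\mathcal E.\tag{15}$$
This is the $L^2$ case of Dorronsoro's estimate [17], and it has a short proof. Extend $v=y-A$ periodically by reflection, and split it at frequency $2^{-j}$ into $v_{\rm lo}+v_{\rm hi}$. By Poincaré's inequality, the integrals at level $j$ sum to $O(\|v_{\rm hi}\|^2+16^j\|\nabla^2v_{\rm lo}\|^2)$. Now apply Parseval's identity and $\sum_j4^{-j}\min\{1,16^j|\omega|^4\}\lesssim|\omega|^2$.

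For a unit block with lower left corner $z$, add a constant to $A_b$ so that $A_b(z)=y(z)$. This preserves (15), by equivalence of norms on piecewise affine maps. Let $b'$ denote the parent of $b$, and put $d_b=\sup_b|A_b-A_{b'}|$. Equivalence of norms on affine maps and (15) give $\sum_bd_b^2\lesssim\mathcal E$.

Next we discretize. Put
$$\delta_j=\varepsilon r\,2^j/\sqrt{j+1}.$$
For the top block, round the values of $A_b$ at three corners to $\delta_m\mathbb Z^2$. This gives an affine map $\hat A_{\rm top}$, with at most $\rho^C$ possible values for a given $\Omega$.

Proceed downwards. For $b$ of level $j<m$, choose $\hat A_b$ so that $(\hat A_b-\hat A_{b'})/\delta_j$ takes integer values $\omega_b\in\mathbb Z^6$ at three corners of $b$, and $\sup_b|\hat A_b-A_b|\lesssim\delta_j$. Then $\delta_j|\omega_b|\lesssim d_b+\delta_j$. Writing $\Omega_j=\sum_{b\text{ of level }j}|\omega_b|^2$, we obtain
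$$\sum_{j<m}\delta_j^2\Omega_j\lesssim\mathcal E+n^2\varepsilon^2r^2\log\log\rho.\tag{16}$$

Call an array $(\hat A_{\rm top},(\omega_b))$ *admissible* if two conditions hold. The points $\hat A_{\rm top}(z)$ are $1$-separated on $\mathbb T$. And $|\hat A_b(z)-\hat A_{\rm top}(z)|\le1/10$ for all $z\in b$. We use the same term for arrays that contain only the levels $j$ and above. The array just constructed is admissible, because each $\hat A_b(z)$ is within $O(m\sqrt{\mathcal E}+\delta_m)=o(1)$ of $y(z)$.

**Step 5: the union bound.** Let $\mathcal I=\{z:\hat A_{\rm top}(z)\in\Omega\}$. It differs from $\{z:y(z)\in\Omega\}$ in $O(L)$ elements. Telescoping gives
$$\zeta(S\cap\Omega)\le\sum_{z\in\mathcal I}\zeta(\hat A_{\rm top}(z))+\sum_{j<m}X_j+CLZ+Cn^2\varepsilon^2r^2\log\log\rho,\tag{17}$$
where
$$X_j=\sum_{b\text{ of level }j}\ \sum_{z\in b\cap\mathcal I}\big[\zeta(\hat A_b(z))-\zeta(\hat A_{b'}(z))\big].$$
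The last term of (17) is the cost of rounding at level $0$, obtained from the Lipschitz bound on $\zeta$.

For a fixed admissible array, different $z$ involve disjoint sets of signs. By Hoeffding's inequality, with probability at least $1-\rho^{-10}$, the first sum in (17) is $O(nZ\sqrt{\log\rho})$ for all choices of $\hat A_{\rm top}$. Both this bound and $LZ$ are $O(L^2r^2)$.

To bound $X_j$, we first note that
$$\sum_{k=k_0}^{k_1}k^{-2}\min\{\delta_j,2^kr\}^2\lesssim\delta_j^2/(j+1).$$
For the terms with $k\ge j/2$ this is clear. The other terms sum to $O(2^jr^2)$, and they occur only if $j>2k_0$. In that case $2^j\ge(j+1)^2/\varepsilon^2$ for $\rho\ge\rho_0(\varepsilon)$, which gives the bound.

Since $|\hat A_b(z)-\hat A_{b'}(z)|\lesssim\delta_j|\omega_b|$, (13) shows that the squared coefficients of $X_j$ sum to at most
$$C\,4^j\varepsilon^2r^2\frac{\delta_j^2}{j+1}\,\Omega_j=C\delta_j^4\,\Omega_j .$$
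By Hoeffding's inequality, for all $\theta,s>0$,
$$\mathbf P\big(X_j>\delta_j^2(\theta\Omega_j+s)\big)\le e^{-c\theta s}.$$

Take $s=\theta\sum_{i\ge j}\Omega_i+C_\theta(n^24^{-j}+\log\rho)$. The variable $X_j$ depends only on the levels $j$ and above, which contain at most $2n^24^{-j}$ blocks. Summing over all admissible arrays on these levels bounds the failure probability by
$$\rho^C\Big(\sum_{\omega\in\mathbb Z^6}e^{-c\theta^2|\omega|^2}\Big)^{2n^24^{-j}}e^{-c\theta C_\theta(n^24^{-j}+\log\rho)}\le\rho^{-10},$$
provided that $C_\theta$ is large enough.

A further union bound over $j$ and $\Omega$ leaves an event of probability at least $1-1/\rho$. This event does not depend on $S$ or $\varphi$. On it, using $\sum_{j\le i}\delta_j^2\lesssim\delta_i^2$ and $m\asymp\log\rho$,
$$\sum_{j<m}X_j\le C\theta\sum_{j<m}\delta_j^2\Omega_j+C'_\theta\,n^2\varepsilon^2r^2\log\log\rho .$$
Insert (16), and choose $\theta$ so small that the coefficient of $\mathcal E$ is at most $c_1$. Then (17) gives (14). ∎

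## References

[1] A. Chattopadhyay, B. Błaszczyszyn and H. P. Keeler, "Gibbsian on-line distributed content caching strategy for cellular networks," *IEEE Trans. Wireless Commun.*, 2018; arXiv:1610.02318.

[2] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," *IEEE ICC*, 2015; arXiv:1409.7626.

[3] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[4] K. Avrachenkov, J. Goseling and B. Serbetci, "A low-complexity approach to distributed cooperative caching with geographic constraints," arXiv:1704.04465.

[5] G. Neglia, E. Leonardi, G. I. Ricardo and T. Spyropoulos, "A Swiss army knife for online caching in small cell networks," *IEEE/ACM Trans. Netw.*, 2021.

[6] D. Malak, M. Al-Shalash and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," arXiv:1609.00419.

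[7] B. Błaszczyszyn and C. Hirsch, "Optimal stationary markings," arXiv:2001.08074.

[8] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.

[9] D. P. Bourne, M. A. Peletier and F. Theil, "Optimality of the triangular lattice for a particle system with Wasserstein interaction," arXiv:1212.6973.

[10] C. McDiarmid and T. Müller, "On the chromatic number of random geometric graphs," arXiv:1101.6065.

[11] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

[12] L. Ambrosio, F. Stra and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Relat. Fields*, 2019.

[13] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance," arXiv:1104.4631.

[14] O. A. McBryan and T. Spencer, "On the decay of correlations in $SO(n)$-symmetric ferromagnets," *Commun. Math. Phys.*, 1977.

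[15] G. Friesecke, R. D. James and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Commun. Pure Appl. Math.*, 2002.

[16] F. Theil, "A proof of crystallization in two dimensions," *Commun. Math. Phys.*, 2006.

[17] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, 1985.

[18] F. Otto, M. Palmieri and C. Wagner, "On minimizing curves in a Brownian potential," arXiv:2503.12471.
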